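# The Cost of Matching Conjugate Gradients with Local Communication over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quadratic objective whose variables belong to the agents of an undirected network. Its Hessian couples only neighbors and has eigenvalues in a known interval $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu$. The conjugate gradient (CG) method adapts to the data of such a problem by means of global inner products. We determine how many rounds of communication between neighbors are needed to be as accurate as $k$ CG iterations on every instance. On every network of diameter $D$, with messages of unrestricted size, the answer is $(1+o(1))\min\{D,\;c_*k\sqrt\kappa\}$ as $k,\kappa\to\infty$, where $c_*=0.6627\ldots$ is the Laplace limit. When the error is measured agent by agent, we determine exactly which competitive ratios $C\ge1$ are attainable, for all finite values of the parameters. The lower bounds hold for randomized algorithms that know the Hessian. The diameter-free upper bounds are attained, in exact arithmetic, by a deterministic method that sends one number per link and round. It uses only gradient steps with preset step sizes and one matrix game solved privately by each agent.

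## 1. Introduction

Estimation in sensor networks, load balancing, and the solution of discretized differential equations all lead to quadratic problems whose variables are spread over a network. CG [2, 3] is the standard method for such problems because it adapts both to the Hessian and to the right-hand side. However, its coefficients are ratios of inner products, and each inner product involves every agent.

Xu et al. [1] proposed that each agent compute its own conjugate direction and its own line search. Their aim was to retain the advantages of CG over gradient descent, among which they list termination on quadratics. The guarantee they state is an $O(\sqrt T)$ regret bound, which has the same order as that of distributed gradient methods. The authors in [4, 5] gave further decentralized variants with convergence proofs, but did not compare their errors with the error of CG. The authors in [6, 7] reproduce the CG iterates by network-wide operations at every iteration, which takes on the order of $kD$ rounds. Collecting all inner products at once, as in $s$-step methods [8], reduces this to $O(k+D)$.

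Chebyshev and Jacobi iterations [9, 10] need no global communication, but their coefficients do not react to the data. Sundaram and Hadjicostis [11] and Kokiopoulou and Frossard [12] let each agent extrapolate its own iterates. This yields termination in finitely many steps, but no comparison with CG before termination. The lower bounds in [9] and the locality limitation studied by Rüde [13] concern instances that are also hard for CG.

The question behind [1] therefore remains: *how much local communication does it take to do as well as CG on the instance at hand?* We know of no earlier upper bound that is independent of the network, and of no earlier lower bound that separates CG from all local algorithms.

This paper makes two main contributions. First, we give a local algorithm whose energy error is at most that of $k$ CG iterations, on every instance, after $c_*k\sqrt\kappa+O(k+\sqrt\kappa\log(k+1))$ rounds. Second, we prove matching lower bounds on every network whose diameter exceeds the number of rounds. For the error of a single agent, the upper and lower bounds on competitive ratios $C\ge1$ coincide exactly. We also show, on a ring of sensors, that CG can reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations while every algorithm needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds. All results concern unconstrained quadratics and exact arithmetic. We use no result of [1].

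Several ingredients come from earlier work. Composing two filters in order to compete with an unknown one is an idea from adaptive denoising [14]. Placing a spectral measure on alternation points is Greenbaum's device [15]. Our extremal problem is a variant of the classical one for incomplete polynomials [16, 17], and the function that governs it appears in Kapteyn's inequality [18]. The final smoothing uses fourth-kind Chebyshev polynomials, as in [19].

Section 2 describes the model, and Section 3 gives the algorithm. Section 4 states and proves the main results. Section 5 treats the ring, and Section 6 concludes. Two polynomial estimates are proved in the Appendix.

## 2. Preliminaries

### 2.1. Distributed Quadratic Optimization

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ agents and diameter $D$. Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal A$ be the set of real symmetric matrices with spectrum in $[\mu,L]$ and with $a_{ij}=0$ whenever $i\ne j$ are not adjacent. For $A\in\mathcal A$ and $b\in\mathbb R^n$, the agents solve

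$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^TAx-b^Tx. \tag{1}$$

Agent $i$ holds $b_i$ and row $i$ of $A$, and must output $x_i$. We write $x^*=A^{-1}b$ and $\|v\|_A^2=v^TAv$, so that $f(x)-f(x^*)=\frac12\|x-x^*\|_A^2$.

In an *$R$-round algorithm*, the agents exchange messages with their neighbors for $R$ synchronous rounds and then give their outputs. Our lower bounds use only the following property: the distribution of $x_i$ depends on $b$ only through the entries within distance $R$ of $i$. They therefore allow messages of any size, shared randomness, unlimited computation, and full knowledge of $G$ and $A$.

### 2.2. Conjugate Gradient Method

Let $x^{\rm CG}_k$ be the $k$th CG iterate started from $0$, where $k\ge1$, and let $E_k(b)=\|x^*-x_k^{\rm CG}\|_A$. If CG terminates earlier, then $x_k^{\rm CG}=x^*$.

**Lemma 1** (see [3]). *We have $x^*-x^{\rm CG}_k=r_k(A)x^*$, where $r_k$ is a product of at most $k$ factors $1-\lambda/\theta$ with $\theta\in[\mu,L]$. Moreover,*

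$$E_k(b)=\min\{\|r(A)x^*\|_A:\ \deg r\le k,\ r(0)=1\}. \tag{2}$$

**Definition 1.** An algorithm is *$C$-competitive* if, for all $A\in\mathcal A$ and all $b$,

$$\mathbb E\|x-x^*\|_A^2\le C^2E_k(b)^2.$$

It is *agentwise $C$-competitive* if, for all $A\in\mathcal A$, all $b$, and all $i$,

$$\mu\,\mathbb E(x_i-x_i^*)^2\le C^2E_k(b)^2.$$

The expectations are over the randomness of the algorithm. The first property implies the second, and CG itself has both with $C=1$.

### 2.3. Some Constructs

Define

$$\omega(\lambda)=\sqrt{\frac\mu\lambda}\Big(\frac\lambda\mu-1\Big)^k,\qquad \|q\|_\omega=\max_{\lambda\in[\mu,L]}\omega(\lambda)|q(\lambda)|,$$

$$W_m=\min\{\|q\|_\omega:\ \deg q\le m,\ q(0)=1\}. \tag{3}$$

We set $W_m=\infty$ for $m<0$. The number $W_m$ depends only on $m$, $k$, and $\kappa$.

**Lemma 2** (alternation; see [20]). *For $m\ge0$, the minimum in (3) is attained by a polynomial $q_m$ for which $\omega q_m$ takes the values $\pm W_m$, with alternating signs, at points $\mu<t_0<\dots<t_m\le L$. In particular, $q_m$ has $m$ zeros in $(\mu,L)$.*

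The usual proof applies although $\omega(\mu)=0$, because the extremal points lie where $\omega>0$. With fewer alternations, subtracting a small multiple of a suitable $\lambda P(\lambda)$, $\deg P<m$, would lower the norm.

Finally, for $z>0$ let

$$K(z)=\frac{z\,e^{\sqrt{1+z^2}}}{1+\sqrt{1+z^2}}. \tag{4}$$

The *Laplace limit* $c_*=0.66274\ldots$ is the solution of $K(c_*)=1$. Since $K(z)/z$ is increasing, for $0<z\le c_*$ we have

$$K(z)\le z/c_*,\qquad \sqrt{1+z^2}<1.2. \tag{5}$$

## 3. Local Conjugate Gradient Algorithm

A *gradient step of size $h$* replaces $x$ by $x-h(Ax-b)$. It multiplies the error by $I-hA$ and takes one round, with one number sent in each direction of each link. A step from $x=0$ needs no communication.

The algorithm does not compute the CG coefficients. It relies on the fact that every CG iterate is a convex combination of gradient descent iterates with the large step size $1/\mu$. Each agent treats the unknown weights as a mixed strategy in a game.

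Put $p=\lceil\sqrt\kappa\rceil$ and $\xi_s=L\sin^2(s\pi/(2p+1))$ for $s=1,\dots,p$. Let $\Delta$ be the simplex of probability vectors $(w_0,\dots,w_k)$.

> **Algorithm 1: Local Conjugate Gradient Algorithm (L-CG).**
>
> **Input:** $k$, $\mu$, $L$, and integers $m,J\ge0$.
>
> (1) Starting from $0$, take $m$ gradient steps whose sizes are the reciprocals of the zeros of $q_m$. Call the result $y(0)$.
>
> (2) Take $2k$ gradient steps of size $1/\mu$, obtaining $y(1),\dots,y(2k)$.
>
> (3) Each agent $i$ computes, without communication,
> $$\hat x_i=\min_{w\in\Delta}\ \max_{0\le l\le k}\ \sum_{j=0}^kw_j\,y_i(j+l).$$
>
> (4) Starting from $\hat x$, repeat $J$ times the $p$ gradient steps of sizes $1/\xi_1,\dots,1/\xi_p$. Output the result $x$.

Step (3) is a linear program in $k+2$ variables. The algorithm uses $m+2k-1+Jp$ rounds and needs neither $n$ nor $D$.

The algorithm and its analysis are unchanged if an agent owns several coordinates. They therefore cover the penalized form of the consensus problem in [1] with strongly convex quadratic losses and no constraint.

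## 4. Round Bound Analysis

If $R\ge D$, every agent can collect all the data and solve (1) exactly. The first theorem settles the remaining case.

**Theorem 1.** *Let $k\ge1$, $\kappa>1$, $0\le R<D$, and $1\le C<\infty$. An agentwise $C$-competitive $R$-round algorithm exists on $G$ if and only if*

$$C\ge W_{R+1-2k}.$$

*When this holds, Algorithm 1 with $m=R+1-2k$ and $J=0$ is such an algorithm.*

The second theorem concerns the objective value. Let $R_*$ be the least $R$ for which a $1$-competitive $R$-round algorithm exists on $G$, and put

$$\bar R=c_*k\sqrt{\kappa-1}+3k+\lceil\sqrt\kappa\rceil\,\big\lceil\log_2\big(15k\sqrt{k+1}\big)\big\rceil .$$

**Theorem 2.** *Let $k\ge1$ and $\kappa>1$.*

*(a) Algorithm 1, with suitable $m$ and $J$, is $1$-competitive in at most $\bar R$ rounds, and*

$$\min\{D,\ (c_*k-1)\sqrt{\kappa-1}\}\ \le\ R_*\ \le\ \min\{D,\ \bar R\}.$$

*Hence $R_*=(1+o(1))\min\{D,c_*k\sqrt\kappa\}$ as $k,\kappa\to\infty$, uniformly over all networks.*

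*(b) If $1\le R<D$ and $R\le c_*k\sqrt{\kappa-1}$, every $C$-competitive $R$-round algorithm has*

$$C\ge\frac14\left(\frac{c_*k\sqrt{\kappa-1}}{R}\right)^{2k-1}.$$

*(c) If $k,\kappa\to\infty$, $R<D$, and $R/(k\sqrt\kappa)\to z\in(0,c_*)$, the best competitive ratio is $K(z)^{-2k(1+o(1))}$.*

Thus the topology enters only through the diameter. On a large network, each CG iteration is worth $c_*\sqrt\kappa$ rounds, and using a fixed fraction fewer costs a factor exponential in $k$. The branch $R_*\le D$ uses long messages. With one number per message and a given shortest-path tree, the $s$-step approach [8] takes $O(k+D)$ rounds instead.

The guarantee is relative to the actual CG error, however small that error is. For a fixed target accuracy $\varepsilon$, the Chebyshev iteration takes $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, which may be fewer. Section 5 shows that this order cannot be improved even on instances that are easy for CG.

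We prove the theorems through three lemmas.

**Lemma 3.** *Let $C_m=\max\{1,W_m\}$. The vector $\hat x$ in Algorithm 1 satisfies*

$$\sqrt\mu\,\max_i|\hat x_i-x_i^*|\le C_mE_k(b). \tag{6}$$

*If $J\ge1$, the output satisfies*

$$\|x-x^*\|_A\le2^{-J}\sqrt{k+1}\,C_mE_k(b). \tag{7}$$

*Proof.* For $\theta\ge\mu$,

$$1-\frac\lambda\theta=\Big(1-\frac\mu\theta\Big)+\frac\mu\theta\Big(1-\frac\lambda\mu\Big)$$

is a convex combination of $1$ and $1-\lambda/\mu$. Multiplying these identities and using Lemma 1, we find $w^*\in\Delta$ with

$$r_k(\lambda)=\sum_{j=0}^kw_j^*(1-\lambda/\mu)^j. \tag{8}$$

Put $M=I-A/\mu$, $d=x^*-x_k^{\rm CG}$, and $v(l)=q_m(A)M^ld$. Since $x^*-y(j)=q_m(A)M^jx^*$, equation (8) gives

$$\sum_{j=0}^kw_j^*\,y(j+l)=x^*-v(l),\qquad 0\le l\le k. \tag{9}$$

Let $\epsilon_i=\max_l|v_i(l)|$. Choosing $w=w^*$ in step (3) shows that $\hat x_i\le x_i^*+\epsilon_i$. Conversely, for every $w\in\Delta$,

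$$\max_l\sum_jw_jy_i(j+l)\ \ge\ \sum_jw_j\sum_lw_l^*y_i(j+l)\ =\ x_i^*-\sum_jw_jv_i(j)\ \ge\ x_i^*-\epsilon_i .$$

Therefore

$$|\hat x_i-x_i^*|\le\max_{0\le l\le k}|v_i(l)|. \tag{10}$$

Next, we claim that

$$\sqrt{\mu/\lambda}\ |q_m(\lambda)|\,|1-\lambda/\mu|^l\le C_m\qquad(\mu\le\lambda\le L,\ 0\le l\le k). \tag{11}$$

For $\lambda\ge2\mu$, the left side is at most $\omega(\lambda)|q_m(\lambda)|\le W_m$. For $\lambda\le2\mu$, every factor $1-\lambda/\theta$ with $\theta\ge\mu$ has modulus at most $1$. By Lemma 2, the left side is then at most $1$.

By (11), $\sqrt\mu\,\|v(l)\|_2\le C_m\|d\|_A$. With (10), this proves (6). It also gives

$$\mu\|\hat x-x^*\|_2^2\le\mu\sum_{l=0}^k\|v(l)\|_2^2\le(k+1)C_m^2E_k(b)^2. \tag{12}$$

Each repetition in step (4) multiplies the error by $\phi(A)$, where

$$\phi(\lambda)=\prod_{s=1}^p\Big(1-\frac\lambda{\xi_s}\Big)=\frac{\sin((2p+1)\vartheta)}{(2p+1)\sin\vartheta},\qquad\lambda=L\sin^2\vartheta .$$

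On $[\mu,L]$ we have $|\phi(\lambda)|\le\sqrt{\lambda/\mu}\,|\phi(\lambda)|\le\sqrt\kappa/(2p+1)\le1/2$. Hence, for $J\ge1$,

$$\sqrt{\lambda/\mu}\ |\phi(\lambda)|^J\le2^{-J}\qquad(\mu\le\lambda\le L). \tag{13}$$

Inequalities (12) and (13) imply (7). $\square$

For the lower bounds, we construct two right-hand sides that one agent cannot distinguish. Fix an agent $o$ and let $\delta$ be its coordinate vector. The *spectral measure* $\tau$ of $A$ at $o$ is the probability measure on the eigenvalues for which $\delta^TP(A)\delta=\sum_\lambda\tau_\lambda P(\lambda)$ for all polynomials $P$.

**Lemma 4.** *Let $\Theta,\Theta',\mathcal T$ be disjoint subsets of the support of $\tau$ with $1\le|\Theta|,|\Theta'|\le k$. Put*

$$r(\lambda)=\prod_{\theta\in\Theta}(1-\lambda/\theta),\qquad r'(\lambda)=\prod_{\theta\in\Theta'}(1-\lambda/\theta).$$

*Suppose that real numbers $(\gamma_t)_{t\in\mathcal T}$ satisfy*

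$$\sum_{t\in\mathcal T}\gamma_tq(t)=q(0)\qquad\text{whenever }\deg q\le m. \tag{14}$$

*We allow $m=-1$ and $\mathcal T=\emptyset$. Put $R=m+|\Theta|+|\Theta'|-1$. Then there are $b,b'$ in the span of $\delta,A\delta,A^2\delta,\dots$ with the following properties.*

*(i) $(A^{-1}b)_o-(A^{-1}b')_o=1$.*

*(ii) $b-b'$ is orthogonal to $\delta,A\delta,\dots,A^R\delta$.*

*(iii) The CG errors satisfy*

$$E_k(b)^2\le\frac14\sum_{t\in\mathcal T}\frac{t\,\gamma_t^2}{\tau_t\,r'(t)^2},\qquad E_k(b')^2\le\frac14\sum_{t\in\mathcal T}\frac{t\,\gamma_t^2}{\tau_t\,r(t)^2}.$$

*Proof.* Set $\nu_t=\gamma_t/(r(t)r'(t))$ for $t\in\mathcal T$. By solving a Vandermonde system, choose $\nu$ on $\Theta\cup\Theta'$ so that

$$\sum_{\lambda\in\Theta\cup\Theta'\cup\mathcal T}\nu_\lambda P(\lambda)=P(0) \tag{15}$$

for $\deg P<|\Theta|+|\Theta'|$. By (14), identity (15) also holds for $P=rr'q$ with $\deg q\le m$. Division by $rr'$ then shows that it holds whenever $\deg P\le R+1$.

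Define $g=\nu/\tau$ on $\Theta$ and $g=\nu/(2\tau)$ on $\mathcal T$. Define $g'=-\nu/\tau$ on $\Theta'$ and $g'=-\nu/(2\tau)$ on $\mathcal T$. Let both functions vanish at all other eigenvalues. Put $b=Ag(A)\delta$ and $b'=Ag'(A)\delta$. By (15),

$$\delta^TP(A)A^{-1}(b-b')=P(0)\qquad(\deg P\le R+1).$$

The choice $P=1$ gives (i), and the choices $P=\lambda,\dots,\lambda^{R+1}$ give (ii). Since $r$ vanishes on $\Theta$, equation (2) gives

$$E_k(b)^2\le\|r(A)g(A)\delta\|_A^2=\sum_{t\in\mathcal T}\tau_t\,t\,r(t)^2\frac{\nu_t^2}{4\tau_t^2}.$$

This is the first bound in (iii). The second follows in the same way. $\square$

Suppose that $b$ and $b'$ also agree within distance $R$ of $o$. Then the output $x_o$ has the same distribution on both instances. By (i), its two mean squared errors add up to at least $1/2$. An agentwise $C$-competitive algorithm must therefore satisfy

$$\mu/2\le C^2\big(E_k(b)^2+E_k(b')^2\big). \tag{16}$$

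**Lemma 5.** *Let $m\ge0$ and $0<z\le c_*$.*

*If $m+k\le zk\sqrt{\kappa-1}$, then*

$$W_m\ge\tfrac14K(z)^{1-2k}. \tag{17}$$

*If $m-k\ge zk\sqrt{\kappa-1}$, then*

$$W_m\le15k\,K(z)^{-2k}. \tag{18}$$

The proof is given in the Appendix.

*Proof of Theorem 1.* Sufficiency is (6). We prove necessity.

Since $R<D$, there is a shortest path $v_0,\dots,v_{R+1}$ in $G$. Put $o=v_0$. Let $\tau$ be any probability measure with $R+2$ atoms in $[\mu,L]$. In the basis of orthonormal polynomials of $\tau$, multiplication by $\lambda$ is a symmetric tridiagonal matrix with nonzero off-diagonal entries. Its spectral measure at the first coordinate is $\tau$. Let $A$ be this matrix on the path and $\mu I$ on the other agents. Then $A\in\mathcal A$.

The vectors $\delta,\dots,A^R\delta$ span the coordinates $v_0,\dots,v_R$. Hence the vectors $b,b'$ of Lemma 4 differ only at $v_{R+1}$, which is at distance $R+1$ from $o$. So (16) applies, and it remains to choose $\tau$.

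*Case 1: $R+2\le2k$.* Take any such $\tau$. Split its atoms into nonempty sets $\Theta,\Theta'$ of size at most $k$, and take $\mathcal T=\emptyset$. Both CG errors are zero, so (16) fails for every finite $C$.

*Case 2: $m=R+1-2k\ge0$.* Let $\mathcal T=\{t_0,\dots,t_m\}$ be the points of Lemma 2. Let $\gamma_t$ be the values at $0$ of the Lagrange basis polynomials for $\mathcal T$. They satisfy (14), are nonzero, and alternate in sign. The values $q_m(t)$ also alternate, so the terms of $\sum_t\gamma_tq_m(t)=1$ are all positive. Thus

$$W_m\sum_{t\in\mathcal T}\frac{|\gamma_t|}{\omega(t)}=1. \tag{19}$$

Fix $\eta\in(0,1)$ and set $\tau_t=(1-\eta)W_m|\gamma_t|/\omega(t)$ on $\mathcal T$. Spread the remaining mass $\eta$ over $2k$ distinct points of $(\mu,t_0)$. Split these points into sets $\Theta,\Theta'$ of size $k$. The measure $\tau$ has $m+1+2k=R+2$ atoms, as required.

Now let the $2k$ points tend to $\mu$. Both $t/r(t)^2$ and $t/r'(t)^2$ tend to $\mu/\omega(t)^2$. By (19), both bounds in Lemma 4(iii) tend to

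$$\frac\mu4\sum_{t\in\mathcal T}\frac{\gamma_t^2}{\tau_t\,\omega(t)^2}=\frac{\mu}{4(1-\eta)W_m^2}.$$

Inequality (16) gives $C^2\ge(1-\eta)W_m^2$. Letting $\eta\to0$ completes the proof. $\square$

*Proof of Theorem 2.* We begin with (b). Put $m=R+1-2k$ and $z=R/(k\sqrt{\kappa-1})$. By the necessity argument above, which applies to every $C\ge0$, we have $m\ge0$ and $C\ge W_m$. Since $m+k\le R$, inequalities (17) and (5) give (b).

For (a), suppose that $R_*<D$ and $R_*\le c_*k\sqrt{\kappa-1}$. Otherwise the lower bound is immediate. Theorem 1 gives $R_*\ge2k-1\ge1$. Part (b) with $C=1$ then yields

$$\frac{R_*}{\sqrt{\kappa-1}}\ge c_*k\,4^{-1/(2k-1)}\ge c_*k-c_*\ln4\ge c_*k-1.$$

For the upper bound, take

$$m=k+\lceil c_*k\sqrt{\kappa-1}\rceil,\qquad J=\big\lceil\log_2\big(15k\sqrt{k+1}\big)\big\rceil. \tag{20}$$

By (18), $C_m\le15k$. By (7), the algorithm is $1$-competitive. It uses $m+2k-1+Jp\le\bar R$ rounds.

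In (c), the lower bound follows from $C\ge W_{R+1-2k}$ and (17). For the upper bound, take $J=1$ and $m=R+1-2k-p$. Then $(m-k)/(k\sqrt{\kappa-1})\to z$, and (7) and (18) apply. $\square$

CG requires no knowledge of $\mu$, and its iteration count need not be fixed in advance. In the agentwise sense, both features can be retained with twice as many rounds.

**Corollary 1.** *For each $R\ge1$, there is a deterministic $R$-round algorithm that knows only $L$, sends one number per link and round, and has the following property. For all $k$ and $\mu$ with $2\bar R\le R$, it is agentwise $1$-competitive.*

*Proof.* Let $N=\lfloor(R+1)/2\rfloor$, and take $2N$ gradient steps of size $1/L$ from $0$. By forming affine combinations of its iterates, agent $i$ knows $x_i^*-(P(A)x^*)_i$ for every $P$ with $P(0)=1$ and $\deg P\le2N$.

Let $\mathcal S$ be the set of polynomials $s$ with $\deg s\le N$, $s(0)=1$, and $|s|\le1$ on $[0,L]$. The agent outputs

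$$\min_{s\in\mathcal S}\ \max_{s'\in\mathcal S}\ \big[x_i^*-(s(A)s'(A)x^*)_i\big].$$

Fix $s_0\in\mathcal S$. Whenever $s=s_0$ or $s'=s_0$, the bracket is within $\|s_0(A)x^*\|_2$ of $x_i^*$. Hence so is the output.

Take $m$ and $J$ from (20). For $0\le j\le k$, the polynomial $\phi^Jq_m(1-\lambda/\mu)^j$ is bounded by $1$ on $[\mu,L]$, by (11) and (13). It is bounded by $1$ on $[0,\mu]$ because each factor is. By (8), $s_0=\phi^Jq_mr_k$ is also bounded by $1$ on $[0,L]$. Its degree is at most $\bar R\le N$, so $s_0\in\mathcal S$. Finally, the case $j=0$ gives

$$\sqrt\mu\,\|s_0(A)x^*\|_2\le\sqrt\mu\,\|x^*-x_k^{\rm CG}\|_2\le E_k(b).\qquad\square$$

The same threshold governs online tracking, where the agents may use all past information. At each time $t=1,\dots,T$, a new vector $b_t$ is revealed locally. The agents then communicate for $R$ rounds and choose $x(t)$. Unlike in [1], the data arrive before the decision. Let

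$$\mathrm{Reg}=\sum_{t=1}^T\big(f_t(x(t))-\min f_t\big),\qquad \mathrm{Reg}^{\rm CG}=\frac12\sum_{t=1}^TE_k(b_t)^2,$$

where $f_t$ is (1) with $b=b_t$. Thus $\mathrm{Reg}^{\rm CG}$ is the regret of running $k$ CG iterations from $0$ at each time.

**Corollary 2.** *If $R\ge\bar R$, Algorithm 1 gives $\mathrm{Reg}\le\mathrm{Reg}^{\rm CG}$ on every sequence. If $R<D$ and $0<C<W_{R+1-2k}$, there are $A\in\mathcal A$ and an i.i.d. sequence $b_t$ on which every algorithm has*

$$\mathbb E\,\mathrm{Reg}\ge\mu T/8\ge C^2\,\mathbb E\,\mathrm{Reg}^{\rm CG}.$$

*Proof.* The first claim follows from Theorem 2(a). For the second, the proof of Theorem 1 provides a pair $b,b'$ that violates (16). Draw each $b_t$ uniformly from this pair. The decision of agent $o$ at time $t$ is independent of $b_t$, so its mean squared error is at least $1/4$. The expected regret at each time is therefore at least $\mu/8$. That of CG is $(E_k(b)^2+E_k(b')^2)/4\le\mu/(8C^2)$. $\square$

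## 5. Results for a Ring of Sensors

The matrices used to prove Theorem 1 were designed for that purpose. In place of simulations, we show that the obstruction is already present for a standard matrix. Let $n$ sensors, indexed by $\mathbb Z_n$, minimize

$$\frac12\sum_i(x_i-b_i)^2+\frac{\kappa-1}8\sum_i(x_i-x_{i+1})^2. \tag{21}$$

This is a penalized form of scalar sensor estimation, the test problem of [1]. Its Hessian $A$ has eigenvalues $1+(\kappa-1)\sin^2(\pi s/n)$, so we take $\mu=1$ and $L=\kappa$.

**Theorem 3.** *Consider algorithms for the single matrix $A$ of (21).*

*(a) Fix $k\ge1$, $\kappa>1$, and $R\ge2k-1$. For all sufficiently large $n$, every $R$-round algorithm that is agentwise $C$-competitive for this matrix has*

$$C\ge\frac{W_{R+1-2k}}{2\sqrt{\kappa R}}.$$

*(b) Let $\kappa\ge4$ and $j\ge1$, and let $n\ge\sqrt\kappa$ be a multiple of $32$. There are two right-hand sides on which CG has relative energy error at most $5^{-j}$ after $2j+2$ iterations. On one of them, any given algorithm with at most $n/32$ rounds has*

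$$\frac{(\mathbb E\|x-x^*\|_A^2)^{1/2}}{\|x^*\|_A}\ge\frac{e^{-n/\sqrt\kappa}}{112}.$$

By (a) and (17), the constant $c_*$ is also the threshold on sufficiently long rings, provided that $\kappa\to\infty$ and $k/\log\kappa\to\infty$.

In (b), let $\varepsilon$ be small, take $j=\lceil\log_5(1/\varepsilon)\rceil$, and let $n$ be the largest multiple of $32$ below $\sqrt\kappa\ln(1/(112\varepsilon))$. Then CG reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, while every algorithm needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds. Up to a constant, this is what the Chebyshev iteration needs on arbitrary right-hand sides.

*Proof of (a).* Put $m=R+1-2k$ and $o=0$. As $n\to\infty$, the spectral measure $\tau$ converges weakly to the arcsine law $\tau^\infty$ on $[1,\kappa]$.

Let $q(0)=1$ and $\deg q\le m$, and put $s=q(1-\lambda)^k$. Under the substitution $\lambda=1+(\kappa-1)\sin^2(\vartheta/2)$, $s$ becomes a trigonometric polynomial of degree at most $R$. Cauchy–Schwarz on its coefficients gives $\max s^2\le(2R+1)\int s^2\,d\tau^\infty$. Therefore

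$$\int\omega^2q^2\,d\tau^\infty\ge\frac1\kappa\int s^2\,d\tau^\infty\ge\frac{W_m^2}{3\kappa R}. \tag{22}$$

Let $\mathcal T$ be the set of eigenvalues that are at least $1+\eta$. Let $Q$ minimize $\sum_{t\in\mathcal T}\tau_t\omega(t)^2q(t)^2$ over these polynomials $q$, and call the minimum $V_n$. The corresponding Gram matrices converge to a positive definite limit as $n\to\infty$ and then $\eta\to0$. By (22), we may fix $\eta>0$ so that $\lim_nV_n>W_m^2/(4\kappa R)$.

The optimality condition for $Q$ states that $\gamma_t=\tau_t\omega(t)^2Q(t)/V_n$ satisfies (14). Split the $2k$ smallest distinct eigenvalues into sets $\Theta,\Theta'$ of size $k$. These eigenvalues tend to $1$. Hence $r$ and $r'$, divided by $(1-\lambda)^k$, tend to $1$ uniformly on $[1+\eta,\kappa]$. Both bounds in Lemma 4(iii) are therefore $(1+o(1))/(4V_n)$.

The vector $b-b'$ is even under $i\mapsto-i$. The vectors $\delta,\dots,A^R\delta$ span the even vectors supported on $|i|\le R$. So $b=b'$ on that set, and (16) gives $C^2\ge(1-o(1))V_n$. $\square$

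*Proof of (b).* Let $h_i$ be the probability of at least $j$ successes in $2j$ independent trials with success probability $\sin^2(\pi i/n)$. This vector has three properties.

1. It is a polynomial of degree at most $2j$ in $\cos(2\pi i/n)$, so it involves at most $2j+1$ distinct eigenvalues of $A$.
2. We have $0\le h_i\le1$ everywhere, and $h_i\ge1/2$ for $n/4\le i\le3n/4$.
3. For $|i|\le n/16$, we have $h_i\le\binom{2j}{j}(\pi/16)^{2j}\le6^{-j}$.

Let $h'$ equal $h$ on $|i|\le n/16$ and vanish elsewhere. Let $v_i=\sqrt\kappa\,(-1)^i$, so that $Av=\kappa v$ and $\|A^{-1}v\|_A=\sqrt n$. Take $b=v+h$ and $b'=v+h'$. Both solutions have energy norm at most $2\sqrt n$.

For $b$, CG terminates within $2j+2$ iterations. For $b'$, the polynomial $1-\lambda/\kappa$ in (2) gives $E_1(b')\le6^{-j}\sqrt n$. The solution for $b'$ has norm at least $(1-6^{-j})\sqrt n$, so the relative error is at most $5^{-j}$.

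Put $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Direct substitution shows that

$$(A^{-1})_{il}=\kappa^{-1/2}\sum_{s\in\mathbb Z}\varrho^{|l-i+sn|}.$$

For $\kappa\ge4$, we have $2/\sqrt\kappa\le\ln(1/\varrho)\le2.2/\sqrt\kappa$. Let $u=A^{-1}(h-h')$ be the difference of the two solutions. For $|i|\le n/32$, summing over $n/4\le l<3n/4$ gives

$$u_i\ge\frac12\,\kappa^{-1/2}\varrho^{9n/32}\,\frac{1-\varrho^{n/2}}{1-\varrho}\ge\frac{1-e^{-1}}4\,\varrho^{9n/32}\ge\frac{e^{-n/\sqrt\kappa}}7=:u_{\min}.$$

There are at least $n/16$ such agents, and none of them can distinguish $b$ from $b'$ in $n/32$ rounds. For each of them, the two mean squared errors add up to at least $u_{\min}^2/2$. On one of the two instances, therefore, $\mathbb E\|x-x^*\|_A^2\ge nu_{\min}^2/64$. Dividing by $\|x^*\|_A^2\le4n$ proves the claim. $\square$

## 6. Conclusion

For strongly convex quadratics with local coupling, the accuracy of CG can be reproduced on every instance without any global inner product. On networks of large diameter, the cost is asymptotically $c_*\sqrt\kappa$ rounds per iteration, and no choice of local directions, line searches, or messages can lower it. Gradient steps followed by a private matrix game attain every attainable agentwise ratio $C\ge1$ when $R<D$.

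Step (2) of the algorithm can amplify rounding errors by a factor exponential in $k$, and we have not determined the least precision that suffices. We also leave open whether the factor two in Corollary 1 is necessary.

## Appendix

### A. Proof of Inequality (17)

Put $N=zk\sqrt{\kappa-1}\ge m+k$ and $\rho=\sqrt{1+z^2}$. For $\zeta\in\mathbb C$, define

$$\lambda(\zeta)=\mu+(L-\mu)\sin^2(k\zeta/N),\qquad F(\zeta)=q_m(\lambda(\zeta))\,\big(1-\lambda(\zeta)/\mu\big)^k .$$

The function $F$ is a trigonometric polynomial of degree at most $N$ in $2k\zeta/N$. Hence $F(\zeta)=O(e^{2k|\operatorname{Im}\zeta|})$. It has a zero of order at least $2k$ at $0$. For real $\zeta$ with $|\zeta|\ge1$,

$$|F(\zeta)|\le W_m\sqrt{\lambda(\zeta)/\mu}\le W_m\sqrt{1+\zeta^2/z^2}\le W_m\,\frac\rho z\,|\zeta|. \tag{A.1}$$

Let $\Omega$ be the complex plane with the real rays $|\zeta|\ge1$ removed. On $\Omega$, let $\sigma(\zeta)=\sqrt{1-\zeta^2}$ be the branch with positive real part.

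We have $\operatorname{Re}\sigma\ge|\operatorname{Im}\zeta|$. Indeed, write $\sigma=\alpha+\mathrm i\beta$ and $\zeta=u+\mathrm iv$, so that $\alpha\beta=-uv$ and $\alpha^2-\beta^2=1+v^2-u^2$. If $\alpha<|v|$, the first identity gives $|\beta|\ge|u|$, which contradicts the second.

It follows that

$$H(\zeta)=\frac{F(\zeta)\,(1+\sigma(\zeta))^{2k-1}}{\zeta^{2k}\,e^{2k\sigma(\zeta)}}$$

is analytic in $\Omega$ and tends to zero at infinity. On the two rays, the boundary values of $\sigma$ are purely imaginary and $|1+\sigma|=|\zeta|$. By (A.1) and the maximum principle, $|H|\le W_m\rho/z$ throughout $\Omega$.

Choose $z_0>0$ with $\sinh(kz_0/N)=(\kappa-1)^{-1/2}$. Then $z_0\le z$ and $\lambda(\mathrm iz_0)=0$, so $F(\mathrm iz_0)=1$. Therefore

$$W_m\frac\rho z\ge|H(\mathrm iz_0)|=\frac{K(z_0)^{-2k}}{1+\sqrt{1+z_0^2}}\ge\frac{K(z)^{-2k}}{1+\rho}.$$

By (5), $z\ge0.66\,K(z)$ and $\rho(1+\rho)\le2.64$. This proves (17). $\square$

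### B. Proof of Inequality (18)

Consider the polynomial

$$S(t)=\sum_{i=0}^m(-1)^i\binom mi\binom{m+2k}{2k+i}t^{k+i}(1-t)^{m-i}.$$

Up to sign, this is a Zernike radial polynomial in $\sqrt t$. We recall why $|S|\le1$ on $[0,1]$. The value $S(t)$ is the coefficient of $X^mY^{m+2k}$ in

$$\big(\sqrt{1-t}\,X+\sqrt t\,Y\big)^{m+2k}\big(-\sqrt t\,X+\sqrt{1-t}\,Y\big)^m .$$

This product is the image of $X^{m+2k}Y^m$ under a rotation. Rotations preserve the $L^2$ norm on the unit sphere of $\mathbb C^2$. Distinct monomials are orthogonal there, and the two monomials in question have equal norms. Hence the coefficient has modulus at most $1$.

Put $a=1/(\kappa-1)$ and $t=a(\lambda/\mu-1)$, which maps $[\mu,L]$ onto $[0,1]$. Then $S(t)/S(-a)=q(\lambda)(1-\lambda/\mu)^k$ for a polynomial $q$ with $q(0)=1$ and $\deg q\le m$. Consequently,

$$W_m\le1/|S(-a)|. \tag{B.1}$$

All terms of $S(-a)$ have the same sign. Let $\alpha=\sqrt{1+z^2}-1<0.2$, and keep only the term with $i=\lfloor\alpha k\rfloor\le k$. Since $(m-k)\sqrt a\ge zk$,

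$$|S(-a)|\ge\frac{((m-k)\sqrt a)^{2k+2i}}{i!\,(2k+i)!}\ge\frac{(zk)^{2k+2i}}{i!\,(2k+i)!}.$$

We have $z^2=\alpha(2+\alpha)$ and $K(z)^2=\alpha e^{2+2\alpha}/(2+\alpha)$. The last expression therefore equals

$$K(z)^{2k}\,\psi(\alpha k)\,\psi((2+\alpha)k),\qquad\text{where }\psi(y)=\frac{e^{-y}y^{\lfloor y\rfloor}}{\lfloor y\rfloor!}.$$

With $j=\lfloor y\rfloor$, the function $e^{-y}y^j$ decreases on $[j,j+1]$. The bound $s!\le e\,s^{s+1/2}e^{-s}$ then gives

$$\psi(y)\ge\frac{e^{-(j+1)}(j+1)^{j+1}}{(j+1)!}\ge\frac1{e\sqrt{y+1}}.$$

Hence $\psi(\alpha k)\psi((2+\alpha)k)\ge1/(e^2\sqrt{1.2\cdot3.2}\;k)\ge1/(15k)$. Together with (B.1), this proves (18). $\square$
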